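# The worst-case convergence of Ritz values from Krylov subspaces to interior eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly how far an eigenvalue of a Hermitian matrix can lie from the nearest Ritz value of a Krylov subspace, given the spectrum, the dimension of the subspace, and the angle between the eigenvector and the initial vector. For an interior eigenvalue and dimension at least two, the worst error is of first order in the usual polynomial minimax quantity, rather than of second order. This fixes the optimal exponent for band spectra, and shows that the shifted and squared bound of Johnson and Kennedy does not hold in general. Once the subspace approximates the eigenvectors well enough, second-order accuracy recurs at bounded intervals simultaneously for any two isolated eigenvalues, or for finitely many in one void. An explicit operator shows that this fails for three eigenvalues, and for two voids.

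## 1. Introduction

In this paper we find the best possible bound, in terms of the spectrum and the initial angle, on the distance from an eigenvalue to the Ritz values of a Krylov space. We then ask whether a better bound can be recovered by waiting for a favourable step.

Let $A$ be a Hermitian matrix, or a bounded self-adjoint operator, with an isolated eigenvalue $\lambda$. Let $z$ be the normalized projection of the initial vector $v$ onto the eigenspace; we always assume that this projection is non-zero. We write $d_n=d_n(\lambda)$ for the distance from $\lambda$ to the nearest Ritz value from $\mathcal K_n=\operatorname{span}(v,Av,\dots,A^{n-1}v)$, and put
$$t=\tan\angle(z,v),\qquad s_n=s_n(\lambda)=\sin\angle(z,\mathcal K_n).$$
Johnson and Kennedy [10] state a bound of the form
$$d_n\le C't^2e^{-2ng_\Lambda},\qquad \sinh^2g_\Lambda=\frac{\lambda'_j-\lambda'_{j+1}}{\lambda'_{j+1}-\lambda'_N}.\tag{1}$$
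Here $\Lambda$ is a shift, $\lambda'_1\ge\dots\ge\lambda'_N$ are the eigenvalues of $A'=-(A-\Lambda)^2$, and $\lambda'_j=-(\lambda-\Lambda)^2$. They expand $g_\Lambda$ to first order, whereas we keep the exact Chebyshev exponent. For an operator, $\lambda'_{j+1}$ and $\lambda'_N$ denote the two ends of the part of the spectrum of $A'$ below $\lambda'_j$.

Fix $\lambda$, a compact set $E\subset\mathbb R$ not containing $\lambda$, and $t>0$. Call $(A,v)$ *admissible* if the rest of the spectrum of $A$ lies in $E$ and $\tan\angle(z,v)=t$. Let $W_n(t)$ be the supremum of $d_n$ over admissible pairs. When $E\cup\{\lambda\}$ is the spectrum of a given matrix, this is the worst case over initial vectors for that matrix. Our first result determines it.

**Theorem 1.** *Let $n\ge1$ and $\varepsilon>0$. An admissible pair with $d_n\ge\varepsilon$ exists if and only if $E$ contains distinct points $x_1,\dots,x_n$, with all $|x_i-\lambda|>\varepsilon$, such that*
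$$t\ \ge\ \max_\kappa\sum_{i=1}^n|\ell_i|\sqrt{\frac{\varepsilon\,\bigl(\varepsilon+\kappa(x_i-\lambda)\bigr)}{(x_i-\lambda)^2-\varepsilon^2}},\qquad \ell_i=\prod_{m\ne i}\frac{\lambda-x_m}{x_i-x_m}.\tag{2}$$
*The maximum is over those $\kappa\in[-1,1]$ for which all the radicands are non-negative.*

To read off the size of $W_n$, let $\gamma$ and $D$ be the least and greatest distances from $\lambda$ to a point of $E$, and let
$$r_n=\min\Bigl\{\max_{x\in E}|q(x)|:\ \deg q<n,\ q(\lambda)=1\Bigr\}.$$

**Theorem 2.** *Suppose that $E$ has at least $n$ points, and put $\rho=tr_n$. If $n\ge2$ and $E$ has points on both sides of $\lambda$, then*
$$\frac{\gamma\rho}{\sqrt{2+\rho^2}}\le W_n(t)\le\frac{D\rho}{\sqrt{1+\rho^2}}.$$
*If $E$ lies on one side of $\lambda$, then $\gamma\rho^2/(1+\rho^2)\le W_n(t)\le D\rho^2/(1+\rho^2)$.*

Thus the square in the Kaniel–Paige–Saad theory is lost at every interior eigenvalue, without any symmetry of the spectrum. A *void* of $E$ is a bounded component of $\mathbb R\setminus E$.

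**Theorem 3.** *Let $E$ be a finite union of closed intervals of positive length, let $\lambda$ lie in a void, and let $g$ be the value at $\lambda$ of the Green function of $E$ with pole at infinity. There are $c,C>0$, depending only on $E$ and $\lambda$, such that*
$$c\min(1,te^{-ng})\le W_n(t)\le C\min(1,te^{-ng})\qquad(n\ge2).$$
*Moreover, for each $t$ and each positive sequence $\phi_n\to0$, there is a single admissible pair, with $A$ an operator, for which $d_n>\phi_ne^{-ng}$ for infinitely many $n$.*

For a narrow void in the middle three fifths of a two-band spectrum we shall find that $g<2g_\Lambda$ for a suitable shift, so that (1) is false. The last two results say how much of it survives if we may choose the step.

**Theorem 4.** *Let $\lambda_1,\dots,\lambda_k$ be distinct points outside a compact set $E$. Suppose that $k\le2$, or that the smallest interval containing them is disjoint from $E$. There are $L,c,C>0$, depending only on $E$ and the $\lambda_j$, with the following property.*

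*Let $A$ have these eigenvalues and the rest of its spectrum in $E$, and suppose that $\max_js_{n_0}(\lambda_j)\le c$. Then there is a step $n\in[n_0,n_0+L]$ at which every $\lambda_j$ has a Ritz pair $(\theta_j,y_j)$ with*
$$|\theta_j-\lambda_j|\le Cs_n(\lambda_j)^2,\qquad \sin\angle(y_j,z_j)\le Cs_n(\lambda_j).$$

**Theorem 5.** *There are a bounded self-adjoint operator, an initial vector, and three isolated eigenvalues $\lambda_1,\lambda_2,\lambda_3$ such that each $s_n(\lambda_j)$ tends to zero exponentially, but as $n\to\infty$ with $n\equiv j\pmod 3$:*

- *$d_n(\lambda_j)\asymp s_n(\lambda_j)$;*
- *the least angle between $z_j$ and a Ritz vector tends to $\pi/4$.*

*The example can be chosen so that at every sufficiently large step (1) fails for one of the three eigenvalues. Any finite number of its steps is reproduced by a finite matrix.*

In §2 we describe the motivation and the earlier work. In §3 we fix notation, and in §4 we collect some bounds on Ritz pairs. Theorems 1–4 are proved in §5. The examples in §6 compare the exponents and prove Theorem 5. The appendix contains the result on orthogonal polynomials behind Theorem 4.

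## 2. Applications

The bound (1) was motivated by lattice QCD, where all the eigenpairs in or near a void are to be deflated before a sign function is approximated, and by electronic states in band gaps [10]. In such problems several eigenpairs are wanted from the same Krylov space. Theorems 4 and 5 show that, in exact arithmetic, it matters whether they lie in one void or in several. All our lower bounds concern the worst case, and we make no claim about their probability for a random initial vector.

For extremal eigenvalues the classical bounds [15] give the correct rate, as Li showed [12]. Greenbaum [8] proved that the minimax bound for conjugate gradients is attained at any given step, and Theorem 1 plays the same role for Ritz values. Its proof uses examples whose dimension exceeds that of the Krylov space by one. This device appears in [8], in Scott's construction of slowly converging initial vectors [16], and recently in work of Chen and Persson on matrix functions [5].

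It is known that interior Ritz pairs can misbehave. For general subspaces the value may be accurate only to first order, and the vector may fail to converge [9, 17]. For Krylov spaces, Kuijlaars [11] and Beckermann [2] (see also [3]) obtained $n$th-root estimates for sequences of matrices with a limiting eigenvalue distribution. Beckermann's estimates allow exceptional eigenvalues that converge with half the usual exponent. The standard instance is a symmetric spectral measure with an atom at its centre, which attracts two Ritz values at every even step [7].

The halving of the exponent is therefore not itself new. What Theorems 1 and 2 add is the exact worst case at finite $n$, and a first-order lower bound for every spectrum and every interior eigenvalue.

Ambroladze [1] proved that a point outside the support of a compactly supported measure has a neighbourhood free of zeros of the orthogonal polynomials for infinitely many degrees. Denisov and Simon [7] showed that one of any two consecutive degrees will do, and treated an isolated atom as well. These statements concern one point at a time. Starting from their estimates, we treat two points at once, or any compact interval in a void, for arbitrary measures. For smooth weights the zeros in voids were described by Peherstorfer [14]. The idea in Theorem 5 of letting three spurious zeros take turns comes from Buslaev's counterexample to the Baker–Gammel–Wills conjecture [4]. Here it has to be realized with a positive measure on the real line.

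## 3. Basic Properties of Krylov Spaces

Let $\mu$ be the spectral measure of $(A,v)$. We restrict $A$ to the closed span of the vectors $A^mv$ and identify this space with $L^2(\mu)$. Then $A$ is multiplication by $x$, the space $\mathcal K_n$ consists of the polynomials of degree less than $n$, and $z$ is the normalized indicator function of $\{\lambda\}$. In particular $t^2=\mu(\mathbb R\setminus\{\lambda\})/\mu(\{\lambda\})$, and
$$\tan^2\angle(z,\mathcal K_n)=\min_{\deg q<n,\ q(\lambda)=1}\ \frac1{\mu(\{\lambda\})}\int_{x\ne\lambda}|q|^2\,d\mu\ \le\ t^2r_n^2.\tag{3}$$

Every finite measure of compact support arises from some pair $(A,v)$. A measure carried by the spectrum of a given matrix arises from an initial vector for that matrix.

If $\operatorname{supp}\mu$ has at most $n$ points, then $\mathcal K_n$ is invariant and the Ritz pairs are exact. Otherwise the Ritz values are the zeros of the orthogonal polynomial of degree $n$ for $\mu$. Such zeros are real and simple, and an interval disjoint from the support contains at most one of them [18].

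We write $\Pi$ for the orthogonal projector onto $\mathcal K_n$, $H$ for the restriction of $\Pi A$ to $\mathcal K_n$, and $(\theta_i,y_i)$ for the Ritz pairs, with $\|y_i\|=1$.

## 4. Subspace Bounds

### 4.1. The Secular Equation

Let $\lambda=0$ and $\mu=\delta_0+\sum_{i=1}^nw_i\delta_{x_i}$, with distinct $x_i\neq0$ and $w_i>0$. We may take $A=\operatorname{diag}(0,x_1,\dots,x_n)$ and $v=(1,\sqrt{w_1},\dots,\sqrt{w_n})$. Lagrange's formula $q(0)=\sum_i\ell_iq(x_i)$ shows that $\mathcal K_n$ is the hyperplane with normal
$$(1,-\ell_1/\sqrt{w_1},\dots,-\ell_n/\sqrt{w_n}).$$
A Ritz residual is a multiple of this normal, and no component of the normal vanishes. Hence the Ritz values are the zeros of
$$f(\theta)=\frac1\theta+\sum_{i=1}^n\frac{\ell_i^2/w_i}{\theta-x_i}.\tag{4}$$
Since $f$ decreases between its poles, the Ritz values strictly interlace the $n+1$ atoms.

### 4.2. Ritz Pairs near an Eigenvalue

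Put $e=(1-\Pi)z$ and $c_i=|(y_i,z)|$, so that $\|e\|=s_n$ and $\sum_ic_i^2=1-s_n^2$. Since $(A-\lambda)z=0$,
$$(H-\lambda)\Pi z=-\Pi(A-\lambda)e,\qquad \bigl(\Pi z,(H-\lambda)\Pi z\bigr)=\bigl(e,(A-\lambda)e\bigr).$$
Therefore both $\sum_ic_i^2(\theta_i-\lambda)^2$ and $\sum_ic_i^2(\theta_i-\lambda)$ are $O(s_n^2)$. For any $b>0$ the first sum controls the terms with $|\theta_i-\lambda|\ge b$, and we obtain
$$\sum_{|\theta_i-\lambda|<b}c_i^2=1-O(s_n^2),\qquad \sum_{|\theta_i-\lambda|<b}c_i^2(\theta_i-\lambda)=O(s_n^2).\tag{5}$$
The constants depend only on $b$ and $\|A-\lambda\|$.

We also need a quantitative form of the non-degeneracy of Ritz values. The span of two Ritz vectors, with values $\theta\ne\theta'$, contains a unit vector $u\in\mathcal K_{n-1}$. As $Au\in\mathcal K_n$, we have $(A-\lambda)u=(H-\lambda)u$. Consequently
$$\max\bigl(|\theta-\lambda|,|\theta'-\lambda|\bigr)\ge\|(A-\lambda)u\|\ge\gamma\sin\angle(z,u)\ge\gamma s_n,\tag{6}$$
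where $\gamma$ is the distance from $\lambda$ to the rest of the spectrum.

### 4.3. Spurious Values

Consider eigenvalues $\lambda_1,\dots,\lambda_k$ with eigenvectors $Z=[z_1,\dots,z_k]$, the rest of the spectrum lying in $E$. Put $\omega(x)=\prod_j(x-\lambda_j)$, and let $P_m$ be the orthonormal polynomials of $\nu=\omega^2\mu$, a measure carried by $E$.

The vectors in $\mathcal K_n$ orthogonal to all the $z_j$ are the polynomials $\omega q$ with $\deg q<n-k$. The compression $B$ of $A$ to this subspace therefore has the zeros of $P_{n-k}$ as its eigenvalues. We call these the *spurious values* at step $n$.

Let $s=\max_js_n(\lambda_j)$, suppose that $ks^2\le\frac12$, and put $F=(1-\Pi)Z$. The complement of the above subspace in $\mathcal K_n$ has the orthonormal basis $\Pi Z(1-F^\dagger F)^{-1/2}$. From $\Pi Z=Z-F$ and $Z^\dagger F=F^\dagger F$ we get
$$(\Pi Z)^\dagger A\,\Pi Z=\operatorname{diag}(\lambda_j)+O(s^2).$$
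Also $u^\dagger A\,\Pi Z=-u^\dagger AF$ whenever $u$ is orthogonal to all the $z_j$. Hence
$$H=\begin{pmatrix}\operatorname{diag}(\lambda_j)+O(s^2)&O(s)\\ O(s)&B\end{pmatrix},\tag{7}$$
with constants depending only on $k$ and $\|A\|$. By Weyl's inequality the Ritz values can be matched, to within $O(s)$, with the $\lambda_j$ together with the spurious values.

## 5. Error Bounds

In §§5.1–5.3 we translate so that $\lambda=0$, and normalize so that $\mu=\delta_0+\sigma$, where $\sigma$ is carried by $E$ and has mass $t^2$.

### 5.1. The Exact Worst Case

We first reduce to measures with $n+1$ atoms. Suppose that $d_n\ge\varepsilon$, and let $p$ be the orthogonal polynomial of degree $n$ for $\mu$. Then $p(0)\ne0$, and orthogonality says that
$$\int pq\,d\sigma=-p(0)q(0)\qquad(\deg q<n).\tag{8}$$
Thus $t^{-2}(-p(0),0,\dots,0)$ belongs to the convex hull of the compact set
$$\{p(x)(1,x,\dots,x^{n-1}):x\in E\}\subset\mathbb R^n.$$

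Replace $t$ by the least $t'>0$ for which this remains true. The resulting point is on the boundary of the hull, and so lies in a supporting hyperplane. By Carathéodory's theorem in that hyperplane, it is a convex combination of at most $n$ points of the set. We obtain a measure $\sigma'=\sum_iw_i\delta_{x_i}$ on $E$, with at most $n$ atoms and mass $t'^2\le t^2$, which satisfies (8).

There are exactly $n$ atoms, since otherwise we could choose $q$ in (8) to vanish at all of them but not at $0$. The measure $\delta_0+\sigma'$ therefore has the same Ritz values as $\mu$. By interlacing, all $|x_i|>\varepsilon$.

Now fix any $n$ distinct points with $|x_i|>\varepsilon$, and put
$$h_i(\kappa)=\frac{\varepsilon(\varepsilon+\kappa x_i)}{x_i^2-\varepsilon^2},\qquad \Phi(\kappa)=\sum_i|\ell_i|\sqrt{h_i(\kappa)},\qquad \Psi(\kappa)=\sum_i\frac{\ell_i^2}{w_i}\,h_i(\kappa).$$
The function (4) has no zero in $(-\varepsilon,\varepsilon)$ exactly when $f(\varepsilon)\ge0$ and $f(-\varepsilon)\le0$. These two conditions are $\Psi(1)\le1$ and $\Psi(-1)\le1$. Since $\Psi$ is affine,
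$$d_n\ge\varepsilon\quad\Longleftrightarrow\quad\Psi\le1\ \text{ on }[-1,1].\tag{9}$$
Whenever all $h_i(\kappa)\ge0$, the Cauchy–Schwarz inequality gives $\Phi(\kappa)^2\le\Psi(\kappa)\sum_iw_i$. Applied to $\sigma'$, this proves that (2) is necessary.

For the converse, let $\Phi$ attain its maximum $\tau$ over the allowed interval at $\kappa_*$. Every $h_i(\kappa_*)$ is positive. Indeed, if one vanished, $\kappa_*$ would be an endpoint at which $\Phi$ has inward derivative $+\infty$. We may therefore choose
$$w_i=\tau|\ell_i|\sqrt{h_i(\kappa_*)}.$$
For these weights
$$\sum_iw_i=\tau^2,\qquad\Psi(\kappa_*)=1,\qquad\Psi'=2\Phi'(\kappa_*)/\tau.$$
If $|\kappa_*|<1$ then $\Psi'=0$, and if $\kappa_*=\pm1$ then $\pm\Psi'\ge0$. In either case $\Psi\le1$ on $[-1,1]$. This remains true when all the weights are multiplied by $t^2/\tau^2\ge1$, and (9) completes the proof of Theorem 1. ∎

### 5.2. Bounds for Interior Eigenvalues

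For any $n$ points of $E$, Lagrange's formula gives $\sum_i|\ell_i|\ge1/r_n$. The alternation theorem ([6, Theorem 3.2]; see [8] for finite sets) supplies an $n$-point set $X_n\subseteq E$ on which the minimizing polynomial satisfies $q(x_i)=r_n\operatorname{sgn}\ell_i$. For this set $\sum_i|\ell_i|=1/r_n$.

Suppose that $d_n\ge\varepsilon$. Taking $\kappa=0$ in (2) gives $tr_n\ge\varepsilon/\sqrt{D^2-\varepsilon^2}$, which is the first upper bound of Theorem 2.

For the lower bound, let $n\ge2$ and let $E$ have points of both signs. Then so does $X_n$. For if $X_n$ were positive, say, then $q$ would alternate in sign on it and would have $n-1$ positive zeros. This would give $|q|>q(0)=1\ge r_n$ on the negative axis, which meets $E$.

The requirement that all $\varepsilon+\kappa x_i\ge0$ now forces $|\kappa|\le\varepsilon/\gamma$. For $\varepsilon<\gamma$ it follows that
$$h_i(\kappa)\le\frac{\varepsilon^2(1+|x_i|/\gamma)}{x_i^2-\varepsilon^2}\le\frac{2\varepsilon^2}{\gamma^2-\varepsilon^2},$$
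because the middle expression decreases with $|x_i|$. So (2) holds on $X_n$ when $2\varepsilon^2/(\gamma^2-\varepsilon^2)=\rho^2$, that is, when $\varepsilon=\gamma\rho/\sqrt{2+\rho^2}$.

If instead $E$ lies on one side of $0$, say the positive side, then the maximum in (2) is at $\kappa=1$, where $h_i=\varepsilon/(x_i-\varepsilon)$. The remaining two bounds follow in the same way from $\gamma\le x_i\le D$. This proves Theorem 2. ∎

When the $x_i$ have both signs we have $|\kappa_*|<1$, so the extremal weights give $\Psi\equiv1$. Both $\lambda-\varepsilon$ and $\lambda+\varepsilon$ are then Ritz values. The worst case is thus a resonance in which two Ritz values share one eigenvalue.

### 5.3. Band Spectra

For $E$ as in Theorem 3 there is a constant $C_0$, depending only on $E$ and $\lambda$, such that
$$1\le r_n\cosh\bigl((n-1)g\bigr)\le C_0.\tag{10}$$
This is inequality (1.8) of Christiansen, Simon and Zinchenko [6], the lower bound being Schiefermayr's. Together with Theorem 2 it gives the two-sided bound on $W_n$.

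To obtain a single pair that is bad infinitely often we use Baire's theorem. Let $\mathcal M$ be the space of measures of mass $t^2$ on $E$, which is compact and metrizable in the weak topology. Let $\mathcal U_m$ be the set of $\sigma\in\mathcal M$ for which $d_n>\phi_ne^{-ng}$ for some $n\ge m$. This set is open, because the Ritz values depend continuously on the moments wherever $\dim\mathcal K_n=n$. It suffices to show that it is dense.

Let $I$ be an open interval whose closure lies in the interior of $E$. If $X_n$ misses $I$, then $r_n$ has the same value for $E$ and for $E\setminus I$. By the maximum principle the Green function of $E\setminus I$ is strictly larger at $\lambda$, so (10) shows that this happens for only finitely many $n$.

Fix $\alpha\in(0,1)$. Let $\sigma_n$ be the measure of mass $\alpha t^2$ on $X_n$ provided by §5.2. For large $n$ it has
$$d_n\ge c\sqrt\alpha\,te^{-ng}>\phi_ne^{-ng}.$$
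Every subinterval of $E$ eventually contains two points of $X_n$, and hence a Ritz value of $\delta_0+\sigma_n$ at step $n$. Given $\sigma\in\mathcal M$, we can therefore find measures $\tilde\sigma_n$ of mass $(1-\alpha)t^2$, carried by those Ritz values that lie in $E$, which converge weakly to $(1-\alpha)\sigma$.

Adding mass at zeros of $p$ does not affect (8), so $\sigma_n+\tilde\sigma_n\in\mathcal U_m$ for large $n$. Taking $\alpha$ small and then $n$ large places this measure in any given neighbourhood of $\sigma$. Hence $\bigcap_m\mathcal U_m$ is dense in $\mathcal M$, and Theorem 3 follows. ∎

### 5.4. Bounds for Several Eigenvalues

Take $L$ and $b$ from the lemma in the appendix, reducing $b$ if necessary so that the $\lambda_j$ are at least $b$ apart. Choose $c$ with $kc^2\le\frac12$. Then $\Pi Z$ has rank $k$ at step $n_0$, so $n_0\ge k$.

If $\operatorname{supp}\mu$ has at most $n_0+L$ points, the Ritz pairs at step $n_0+L$ are exact. Otherwise we apply the lemma to $\nu=\omega^2\mu$ with $m=n_0-k$. It gives a step $n\in(n_0,n_0+L]$ at which every spurious value is at least $b$ away from every $\lambda_j$.

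The angles do not increase with $n$, so $s\le c$ at this step. If $c$ is small enough, (7) shows that exactly one Ritz value lies within $b/2$ of each $\lambda_j$. With $b/2$ in place of $b$, each sum in (5) then has a single term, and these two relations give the two estimates of Theorem 4. ∎

### 5.5. Discussion

The argument of [10] first bounds the error of $\Lambda\pm\sqrt{-\theta'_j}$, where $\theta'_j$ is a Ritz value of $A'$. Our results do not affect that part. The argument then treats this number as a Ritz value of $A$ on the same subspace and applies the MaxMin principle. That step fails, because compression to a subspace does not commute with squaring.

The shifted and squared Chebyshev polynomial, with additional zeros placed at $\lambda'_1,\dots,\lambda'_{j-1}>\lambda'_j$, does show that $r_n=O(e^{-ng_\Lambda})$. By Theorem 2, the bound (1) becomes correct at every step when $t^2e^{-2ng_\Lambda}$ is replaced by its square root and the prefactor is adjusted. By (3), its original rate is correct at the steps provided by Theorem 4.

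Theorem 2 does not conflict with Saad's bound for the $j$th eigenvalue [15]. The prefactor there depends on the preceding Ritz values, and is not bounded uniformly in the initial vector.

Finally, eigenvalues within $\varepsilon$ of $\lambda$ do not enter (2). For a given $t$ they have no influence on whether an accuracy of $\varepsilon$ is guaranteed. This supports the suggestion in [10] that splittings smaller than the required accuracy may be ignored.

## 6. Examples

### 6.1. Qualitative Example

Let $E=[-1,x_0-h]\cup[x_0+h,1]$ and $\lambda=x_0+\beta h$. We fix $|x_0|<1$ and $|\beta|<1$, and let $h\to0$. The Green function in the void is
$$g=\int_{x_0-h}^{\lambda}\frac{(x_*-x)\,dx}{\sqrt{(1-x^2)\bigl(h^2-(x-x_0)^2\bigr)}},$$
where $x_*$ makes the integral over the whole void vanish. This condition gives $x_*=x_0+O(h^2)$, and so
$$g=\frac{h\sqrt{1-\beta^2}}{\sqrt{1-x_0^2}}\,\bigl(1+O(h)\bigr).$$

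To use (1) knowing only $E$ and $\lambda$, we must take $\Lambda$ nearer to $\lambda$ than to $E$. The numerator of $\sinh^2g_\Lambda$ is then $\operatorname{dist}(\Lambda,E)^2-(\lambda-\Lambda)^2$. It is greatest at $\Lambda=x_0$, where it equals $h^2(1-\beta^2)$. The denominator is $(1+|x_0|)^2+O(h)$. The ratio of the true worst-case exponent to the best exponent in (1) therefore satisfies
$$\frac{g}{2\sup_\Lambda g_\Lambda}\longrightarrow\frac12\sqrt{\frac{1+|x_0|}{1-|x_0|}}.$$

The limit equals one at $|x_0|=3/5$. For a sufficiently narrow void with $|x_0|<3/5$, the exponent in (1) is too large, by a factor of two when $x_0=0$. For $|x_0|>3/5$ it can be increased, by a factor that is unbounded as $|x_0|\to1$. In both cases Theorem 3 shows that $g$ cannot be improved.

### 6.2. Quantitative Example

We now prove Theorem 5. Fix $\eta>0$ and consider the semi-infinite Jacobi matrix with off-diagonal entries $1$ and diagonal $\eta,-\eta,0,\eta,-\eta,0,\dots$. Let $\nu$ be its spectral measure for the first coordinate vector.

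**The orthonormal polynomials.** Put $\Delta=x^3-(3+\eta^2)x$. The three-term recurrence gives
$$P_0=1,\quad P_1=x-\eta,\quad P_2=x^2-1-\eta^2,\quad P_3=\Delta+x+\eta,\quad P_4=(x-\eta)\Delta+1.$$
The transfer matrix over one period has trace $\Delta$ and determinant one. Hence $P_{m+3}+P_{m-3}=\Delta P_m$ for $m\ge2$, with $P_{-1}=0$.

The essential spectrum is the three-band set $E_0=\Delta^{-1}([-2,2])$ [19, Chapter 7]. Off $E_0$, define $\zeta(x)$ by $\zeta+\zeta^{-1}=\Delta$ and $|\zeta|>1$. For $j=1,2,3$ we then have
$$P_{3l+j}=\frac{F_j\zeta^l-G_j\zeta^{-l}}{\zeta-\zeta^{-1}},\qquad F_j=P_{j+3}-\zeta^{-1}P_j,\quad G_j=P_{j+3}-\zeta P_j,\tag{11}$$
and explicitly
$$F_1=(x-\eta)\zeta+1,\qquad F_2=\zeta\,(x^2-1-\eta^2),\qquad F_3=\zeta\,(\zeta+x+\eta).$$

Define
$$\lambda_1=\sqrt{1+\tfrac14\eta^2}+\tfrac12\eta,\qquad \lambda_2=-\sqrt{1+\eta^2},\qquad \lambda_3=\sqrt{1+\tfrac14\eta^2}-\tfrac12\eta,\qquad\lambda_4=-\lambda_2.$$
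Then $\lambda_1\lambda_3=1$, $\Delta(\lambda_1)=\Delta(\lambda_3)=-(\lambda_1+\lambda_3)$ and $\Delta(\lambda_2)=2\lambda_4$. It follows that
$$\zeta(\lambda_1)=\zeta(\lambda_3)=-\lambda_1,\qquad\zeta(\lambda_2)=\lambda_4+\eta,$$
and so $F_j(\lambda_j)=0$ for $j=1,2,3$.

An atom of $\nu$ outside $E_0$ is a point where $\sum_mP_m^2<\infty$, and hence a common zero of the three $F_j$. The equation $F_2=0$ leaves only $\lambda_2$ and $\lambda_4$, and $F_3(\lambda_2)=2\eta\,\zeta(\lambda_2)\ne0$. Thus $\operatorname{supp}\nu\subseteq E=E_0\cup\{\lambda_4\}$.

At each of $\lambda_1,\lambda_2,\lambda_3$ some $F_i$ is non-zero, so (11) gives
$$\sum_{m\le n}P_m(\lambda_j)^2\asymp e^{2ng_j},\qquad g_1=g_3=\tfrac13\operatorname{arcsinh}\tfrac\eta2,\quad g_2=\tfrac13\operatorname{arcsinh}\eta.\tag{12}$$
Strict concavity gives $g_1<g_2<2g_1$.

**The operator.** Let $\omega=\prod_{j=1}^3(x-\lambda_j)$, and take the pair $(A,v)$ with spectral measure
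$$\mu=\omega^{-2}\nu+\delta_{\lambda_1}+\delta_{\lambda_2}+\delta_{\lambda_3}.$$
Its spurious values at step $n$ are the zeros of $P_{n-3}$.

The reciprocal of the sum in (12) is the minimum of $\int|q|^2d\nu$ subject to $\deg q\le n$ and $q(\lambda_j)=1$. Also $\omega^{-2}$ is bounded above and below on $E$. Hence (3) gives
$$s_n(\lambda_j)\asymp e^{-ng_j}.$$
For the lower estimate we discard the other two atoms, and for the upper estimate we let $q$ vanish at them. In the notation of §4.3 we have $s^2=O(e^{-2ng_1})=o(e^{-ng_j})$ for each $j$.

**The resonance.** Let $n\to\infty$ with $n-3=3l+j$. The zeros of $P_{n-3}$ near $\lambda_j$ solve $F_j=G_j\zeta^{-2l}$. By Hurwitz's theorem, the number of them that tend to $\lambda_j$ is the order of the zero of $F_j$ there. A void of $E$ holds at most one zero, so this order is one. The corresponding spurious value $\xi$ satisfies
$$\xi-\lambda_j=O\bigl(|\zeta(\xi)|^{-2l}\bigr)=o(e^{-ng_j}),$$
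and the other spurious values stay a fixed distance from $\lambda_j$. By (7), exactly two Ritz values $\theta,\theta'$ tend to $\lambda_j$, and the others stay a fixed distance away.

We now use the quadratic residual bound [13]. It states that if Hermitian blocks $H_1,H_2$ have spectra at least $b$ apart, then an off-diagonal block $R$ changes the ordered eigenvalues of $H_1\oplus H_2$ by at most $\|R\|^2/b$. In (7), let $H_1$ be the $2\times2$ block belonging to the $j$th basis vector and the eigenvector of $B$ for $\xi$. Its trace is $\lambda_j+\xi+O(s^2)$, its coupling to the complementary block is $O(s)$, and the two spectra stay a fixed distance apart. Therefore
$$(\theta-\lambda_j)+(\theta'-\lambda_j)=o(e^{-ng_j}).$$

By (6), one of the two terms has modulus at least a constant times $e^{-ng_j}$. So both do, and their ratio tends to $-1$. On the other hand, §4.2 gives $(1-s_n^2)d_n^2\le\sum_ic_i^2(\theta_i-\lambda_j)^2=O(s_n^2)$. Hence
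$$d_n(\lambda_j)\asymp s_n(\lambda_j)\asymp e^{-ng_j}\qquad(n\equiv j\bmod3).\tag{13}$$

Let $c_\theta$ and $c_{\theta'}$ be the overlaps of the two Ritz vectors with $z_j$. The first relation in (5) gives $c_\theta^2+c_{\theta'}^2\to1$. The second, divided by $\theta-\lambda_j$, gives $c_\theta^2-c_{\theta'}^2\to0$. Both angles therefore tend to $\pi/4$, and all other Ritz vectors become orthogonal to $z_j$.

This shows that Theorem 4 cannot be extended to $k=3$. Since $\lambda_1,\dots,\lambda_4$ all lie in the two voids of $E_0$, it cannot be extended to two voids either. Here $\lambda_4$ is indeed an atom, because $\zeta(\lambda_4)=-(\lambda_4+\eta)$ makes all three $F_j$ vanish.

**Comparison with (1).** Let $\eta$ be small. The set $E_0$ is symmetric, with extreme points $\pm2+O(\eta^2)$. From
$$\Delta(1+y)+2=3y^2+y^3-\eta^2(1+y)$$
we see that its positive void has endpoints $1\pm\eta/\sqrt3+O(\eta^2)$.

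- For $\lambda_2=-1+O(\eta^2)$, take $\Lambda=\lambda_2+\eta^2$. Then $\sinh^2g_\Lambda\sim(\eta^2/3)/9$, whereas $g_2\sim\eta/3$.
- For $\lambda_1$ or $\lambda_3$, take $\Lambda=\frac12(\lambda_1+\lambda_3)\mp\eta^2$ respectively. The chosen eigenvalue is then the farthest from $\Lambda$ of the three in this void. Hence $\sinh^2g_\Lambda\sim(\eta^2/3-\eta^2/4)/9$, whereas $g_1=g_3\sim\eta/6$.

In all three cases $2g_\Lambda/g_j\to2/\sqrt3>1$ as $\eta\to0$. The prefactor in [10] depends on $n$ only through at most two leading Ritz values of $A'$. These converge to distinct eigenvalues above $-(\lambda_j-\Lambda)^2$, so the prefactor stays bounded for large $n$. For any sufficiently small fixed $\eta$, the error (13) therefore exceeds (1) at every large step, by a factor growing exponentially with $n$.

**Finite matrices.** Given $n_1$, Carathéodory's theorem lets us replace the part of $\mu$ on $E_0$ by a finitely supported measure on $E_0$ with the same moments up to degree $2n_1$. This gives a finite matrix with the same Ritz values and angles through step $n_1$. Its spectrum is a subset of the original one, so the bounds (1) used above do not increase. The proof of Theorem 5 is complete. ∎

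## Appendix A. Orthogonal Polynomials

**Lemma.** *Let $E$ and $\lambda_1,\dots,\lambda_k$ be as in Theorem 4. There are an integer $L$ and a number $b>0$, depending only on these data, with the following property. For every $m\ge0$ and every measure $\nu$ on $E$ with more than $m+L$ points in its support, some orthonormal polynomial $P_i$ with $m<i\le m+L$ has all its zeros at least $b$ away from all the $\lambda_j$.*

Let $S$ be a compact subset of $\mathbb R\setminus E$, to be chosen below. In this appendix $\gamma=\operatorname{dist}(S,E)$ and $D=\operatorname{diam}(S\cup E)$. The off-diagonal recurrence coefficients of $\nu$ satisfy $0<a_i\le D$. Put
$$K_i(x,y)=\sum_{r=0}^iP_r(x)P_r(y),\qquad N_i(x)=\sqrt{K_i(x,x)},\qquad U_i(x)=\frac{a_{i+1}}{N_i(x)}\bigl(P_i(x),P_{i+1}(x)\bigr).$$
The Christoffel–Darboux formula reads
$$(y-x)K_i(x,y)=a_{i+1}\bigl(P_i(x)P_{i+1}(y)-P_{i+1}(x)P_i(y)\bigr).$$
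For $x,y\in S$ it gives
$$\gamma\le|U_i(x)|\le D,\qquad\det\bigl(U_i(x),U_i(y)\bigr)=a_{i+1}(y-x)\,\frac{K_i(x,y)}{N_i(x)N_i(y)}.\tag{14}$$
The first of these follows, as in [7], by taking the $L^2(\nu)$ norm in $y$.

That estimate implies $\gamma^2N_i^2\le D^2(N_{i+1}^2-N_{i-1}^2)$, and hence $N_{i+1}^2\ge(1+\gamma^2/D^2)N_{i-1}^2$ on $S$. With $M=m+2l$ and $\beta=(1+\gamma^2/D^2)^{-1}$ we obtain
$$|K_m(x,y)|\le N_m(x)N_m(y)\le\beta^lN_M(x)N_M(y)\qquad(x,y\in S).\tag{15}$$
In both cases below we take $L=2l+1$ for a suitable $l$.

**Two points.** Let $S=\{x,y\}=\{\lambda_1,\lambda_2\}$. Choose $l$, and then $0<c<\gamma/(3D)$, so that $D^2(\beta^l+2lc)\le\gamma^2/4$. We claim that for some $i\in(m,M+1]$ the inequality $|P_i|>cN_i$ holds at both points.

If not, then $|P_i(x)P_i(y)|\le cN_M(x)N_M(y)$ for $m<i\le M$. With (15) this gives
$$|K_M(x,y)|\le(\beta^l+2lc)N_M(x)N_M(y).$$
By (14), the angle between the lines spanned by $U_M(x)$ and $U_M(y)$ has sine at most $1/4$, and so is less than $\pi/12$. The first line is within $\pi/4$ of a coordinate axis, so both are within $\pi/3$ of that axis.

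Thus for one index $i\in\{M,M+1\}$ we have $|P_i|\ge\gamma N_M/(2D)$ at both points. Since $N_i^2\le N_M^2+P_i^2$, this gives $|P_i|\ge\gamma N_i/(3D)>cN_i$ at both points. This contradiction proves the claim.

For such an $i$, let $\xi$ be a zero of $P_i$ with $|\xi-x|\le\gamma/2$. Following [7], consider $q(w)=P_i(w)/(w-\xi)$. Its norm in $L^2(\nu)$ is at most $2/\gamma$, so $|q(x)|\le2N_i(x)/\gamma$. Therefore $|x-\xi|\ge c\gamma/2$. The same holds at $y$, and we may take $b=c\gamma/2$.

**One interval.** This case includes $k=1$. Choose $x<y<y'$ so that $(x,y)$ contains all the $\lambda_j$ and $S=[x,y']$ is disjoint from $E$. Put $h=\min(y-x,\,y'-y)$.

The kernel $K_M$ does not vanish on $S\times S$. For if $K_M(u,u')=0$, then $K_M(u,w)=(w-u')q(w)$ with $q\ne0$ and $\deg q<M$. The reproducing property applied to $(w-u)q(w)$ would give
$$\int(w-u)(w-u')\,q(w)^2\,d\nu(w)=0,$$
which is impossible because $(w-u)(w-u')>0$ on $E$.

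Let $\varphi$ be a continuous polar angle of $U_M$ on $S$. Letting the two points coalesce in (14) gives
$$\varphi'=a_{M+1}/|U_M|^2\ge a_{M+1}/D^2.$$
The determinant in (14) is non-zero for distinct points of $S$, so $\varphi$ increases by less than $\pi$ across $S$. Hence $\varphi(y)-\varphi(x)$ lies between $0$ and $\pi$, at a distance of at least $a_{M+1}h/D^2$ from each. Its sine is at least $2a_{M+1}h/(\pi D^2)$, and (14) yields
$$K_M(x,y)\ge\frac{2\gamma^2h}{\pi D^3}\,N_M(x)N_M(y).$$

Choose $l$ with $\beta^l<2\gamma^2h/(\pi D^3)$. By (15) we then have $K_M(x,y)>K_m(x,y)$, so $P_i(x)P_i(y)>0$ for some $i\in(m,M]$. This polynomial has at most one zero in $[x,y]$, counted with multiplicity, and therefore has none. We may take $b$ to be the distance from the set of $\lambda_j$ to $\{x,y\}$. ∎
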